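# Dimension Reduction for Weighted Sums of Distances: A Combinatorial Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a problem on $n$ points in Euclidean space in which every solution is a weighted graph on the points, and the set of solutions is closed under relabeling. The cost of a solution is the weighted sum of the $p$-th powers of its edge lengths, for a fixed $p\ge1$. Examples are $k$-means, perfect matching, traveling salesman, and metric quadratic assignment.

We determine how many dimensions an oblivious map needs in order to preserve the cost of *every* solution within a factor of $1\pm\varepsilon$. Up to factors polynomial in $1/\varepsilon$ and a polynomial change in the accuracy, the answer is $\log\kappa$. Here $\kappa$ is a combinatorial parameter of the solution graphs. It counts the parts in weak regularity partitions of their induced subgraphs, and the disjoint sets with small boundary.

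A Gaussian projection to $O(\log(\kappa/\varepsilon)/\varepsilon^2)$ dimensions suffices. This contains the $k$-means theorem of Makarychev, Makarychev, and Razenshteyn, and it also applies to sparse graphs such as good expanders. The lower bound holds for all oblivious maps, linear or not.

## 1 Introduction

Fix $p\ge1$ and a set $V$ of $n\ge2$ labels. A *dataset* is a map $x:V\to\mathbb R^m$; points may repeat. A *graph* $H=(V,w)$ is a nonzero symmetric matrix of nonnegative weights with zero diagonal. Its cost on $x$ is
$$\operatorname{cost}_H(x)=\sum_{a,b\in V}w_{ab}\,\|x_a-x_b\|^p .$$
A *problem* is a family $\mathcal H$ of graphs on $V$ that is closed under permutations of $V$. Its members are the *solutions*.

Matchings, tours, spanning trees, and cuts form problems in this sense. So do the $n!$ placements of any one graph, which is the metric quadratic assignment problem. The $k$-means problem is the case in which $p=2$ and each cluster $C$ is a clique with edge weights $1/(2|C|)$.

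**Dimension reduction.** A *Gaussian projection* is a $d\times m$ matrix with independent $N(0,1/d)$ entries. By the Johnson–Lindenstrauss lemma [JL84, DG03], $d=O(\log n/\varepsilon^2)$ preserves all distances, and hence all costs. Makarychev, Makarychev, and Razenshteyn [MMR19] proved that for $k$-means, $d=O(\log(k/\varepsilon)/\varepsilon^2)$ already preserves the cost of every solution. Their theorem raises three questions. Which other problems admit such a reduction? What plays the role of $k$? Can some other map succeed where the Gaussian one fails?

**Definition 1.1.** A random map $\pi:\mathbb R^m\to\mathbb R^d$ *$\varepsilon$-preserves* $\mathcal H$ if, for every dataset $x$, with probability at least $2/3$,
$$|\operatorname{cost}_H(\pi\circ x)-\operatorname{cost}_H(x)|\le\varepsilon\operatorname{cost}_H(x)\quad\text{for all }H\in\mathcal H .$$
Let $\dim_\varepsilon\mathcal H$ be the least $d\ge1$ for which such a map exists for every $m$. The map need not be linear.

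**Our result.** We answer the three questions for all problems of the above form. Write
$$w(S,S')=\sum_{a\in S,\,b\in S'}w_{ab},\qquad \deg a=w(\{a\},V),\qquad \operatorname{vol}S=w(S,V),\qquad w(\partial S)=w(S,V\setminus S).$$
The guarantee is multiplicative, so *we always scale a graph to have maximum degree $1$*.

**Definition 1.2.**

1. The *fragmentation* $\operatorname{frag}H$ is the largest $h$ such that $V$ contains $h$ disjoint nonempty sets $S$, each with $w(\partial S)\le|S|/h$.
2. Let $P$ be a partition of a set $U\subseteq V$. For $a\in I\in P$ and $b\in I'\in P$, put
$$w^P_{ab}=\deg a\,\deg b\;\frac{w(I,I')}{\operatorname{vol}I\,\operatorname{vol}I'}$$
(zero if the denominator vanishes). Call $P$ *$\theta$-regular* if $|w(S,S')-w^P(S,S')|\le\theta\operatorname{vol}U$ for all $S,S'\subseteq U$. Let $\operatorname{reg}_\theta H$ be the least $k$ such that every $U\subseteq V$ has a $\theta$-regular partition with at most $k$ parts.
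3. The *complexity* of $H$ is $\kappa_\theta(H)=\max(\operatorname{frag}H,\operatorname{reg}_\theta H)$. For a problem, $\kappa_\theta(\mathcal H)=\max_{H\in\mathcal H}\kappa_\theta(H)$.

The partitions in item 2 are the weak regularity partitions of Frieze and Kannan [FK99], with the error measured against the volume of $U$. Throughout, $c$ and $C$ are positive constants that depend only on $p$.

**Theorem 1.3.** *Let $\varepsilon,\delta\in(0,1/2)$, $k\ge1$, and $\theta=c\,\varepsilon^{2p+2}$. Let $\pi$ be a Gaussian projection with*
$$d\ge \frac{C}{\varepsilon^2}\log\frac{k}{\varepsilon\delta}.$$
*For every dataset $x$, with probability at least $1-\delta$, all graphs $H$ with $\kappa_\theta(H)\le k$ satisfy*
$$\sum_{a,b}w_{ab}\,\Big|\,\|\pi x_a-\pi x_b\|^p-\|x_a-x_b\|^p\Big|\le\varepsilon\operatorname{cost}_H(x).\tag{1}$$

The graph may be chosen after $\pi$ is known. The absolute values in (1) are inside the sum, so the bound does not rely on cancellation between edges. The proof works for any random map, linear or not, with a suitable guarantee for single pairs (Definition 2.1). The next theorem is the converse.

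**Theorem 1.4.** *Let $\theta\in(0,1/2)$ and $\varepsilon=c\,\theta^2$. Every problem $\mathcal H$ satisfies*
$$\log\kappa_\theta(\mathcal H)\le \frac{C\log(1/\theta)}{\theta^2}\,\dim_\varepsilon\mathcal H .$$

Neither bound involves $n$. Together they give a classification.

**Corollary 1.5.** *For a sequence of problems $\mathcal H_n$ and a function $f(n)\ge1$, the following are equivalent.*

1. *For every fixed $\varepsilon$, $\dim_\varepsilon\mathcal H_n=O(f(n))$.*
2. *For every fixed $\varepsilon$, a Gaussian projection to $O(f(n))$ dimensions $\varepsilon$-preserves $\mathcal H_n$.*
3. *For every fixed $\theta$, $\log\kappa_\theta(\mathcal H_n)=O(f(n))$.*

In particular, the dimension can be independent of $n$ exactly when the complexity is bounded. In that case every induced subgraph of every solution is described, in cut norm, by the densities between a bounded number of clusters. In this sense, clustering structure is the only source of such a reduction.

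Gaussian projections are also nearly optimal for each individual problem. If $\dim_{\varepsilon'}\mathcal H=d$ for $\varepsilon'=c\,\varepsilon^{4p+4}$, then a Gaussian projection to $d\cdot\varepsilon^{-O(p)}$ dimensions $\varepsilon$-preserves $\mathcal H$.

When all degrees are equal, even looking at the data helps little.

**Theorem 1.6.** *Let $\theta\in(0,1/20]$ and $\varepsilon=c\,\theta^2$. Suppose that every graph in $\mathcal H$ has all degrees equal. Suppose also that for every dataset $x$ there is a dataset $y:V\to\mathbb R^d$ on which all solutions have the same cost as on $x$, within $1\pm\varepsilon$. Then*
$$\log\kappa_\theta(\mathcal H)\le C\theta^{-2}\log(1/\theta)\,d+\log\log n .$$

Figure 1 lists examples, which are verified in Appendix B. The first row recovers the $k$-means bound of [MMR19], including its dependence on $\varepsilon$. The third row includes sparse graphs whose degree depends only on $\varepsilon$ and $p$.

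| Solutions | Complexity | Dimension |
|---|---|---|
| $k$-means clusterings, $2\le k\le n/2$ | $\Omega(k)\le\kappa_\theta\le4k/\theta$ | $\Theta(\log k)$ |
| Graphs with equal degrees and at most $r$ eigenvalues of modulus above $\theta/4$ | $\kappa_\theta\le(Cr/\theta)^{2r}$ | $O(r\log 2r)$ |
| Expanders (the case $r=1$) | $\kappa_\theta=O(\theta^{-2})$ | $O(1)$ |
| Unweighted bounded-degree graphs with no isolated vertex (matchings, tours, grids) | $\kappa_\theta=\Omega(n)$ | $\Theta(\log n)$ |
| Stars | $\kappa_\theta\ge n-1$ | $\Theta(\log n)$ |

*Figure 1: Examples for a fixed small $\varepsilon$ and $\theta=c\,\varepsilon^{2p+2}$. In the fourth row, how small $\varepsilon$ must be depends on the degree.*

The characterization has three limits. It concerns preserving all solutions, and preserving only the optimal value may take fewer dimensions. It determines the dependence on $\varepsilon$ only up to polynomials. Finally, it covers objectives with freely chosen centers only for $p=2$, where the centers can be eliminated. It therefore does not imply the $k$-medians theorem of [MMR19].

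**Related work.** For $k$-means, bounds below $\log n$ are due to [BZD10, CEM+15, BBC+19, MMR19]. Later work has mostly treated one problem at a time. Max-Cut admits a dimension that depends only on $\varepsilon$ when the error is measured against the optimum [LSS09, CJK23]. Bounds in terms of the doubling dimension of the data are known for:

- facility location and spanning trees [NSIZ21, HJKY24];
- clustering with discrete centers [JKS+25];
- maximum matching and maximum tours [GJK+25];
- min-sum clustering [DK26].

Several of these papers also prove lower bounds for Gaussian maps.

The closest general result is by Charikar and Waingarten [CW22]. They ask for the smallest target dimension of a given Euclidean optimization problem, and use coresets to bound it from above for the optimal value of several projective clustering problems. They also show that Gaussian maps need $\Omega(\log n)$ dimensions for the medoid problem, which is our star. We know of no earlier necessary and sufficient condition. Ours is similar in spirit to the characterization of testable graph properties by regularity [AFNS09].

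### 1.1 Proof Overview

**Anchors.** As in [MMR19], we compare every solution with one fixed $k$-clustering, whose centers we call anchors. If $\operatorname{frag}H\le k$, this clustering costs at most $\operatorname{poly}(k)\operatorname{cost}_H(x)$ (Theorem 3.1). A given distance is distorted with probability $1/\operatorname{poly}(k)$, so we can afford the polynomial loss.

**Spread matrices.** Group the points by their distance to the anchors. Consider a weight matrix whose Frobenius norm is small on each group. By Cauchy–Schwarz, it cannot put much weight on the few distorted pairs. This holds for all such matrices at once, and it replaces the everywhere-sparse subgraph theorem of [MMR19].

**Resampling.** A sparse graph has a large Frobenius norm. We make it spread by replacing one endpoint of each edge with a random vertex from the same cell. A cell is a piece of a part of a regular partition, contained in a small ball.

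To show that this barely changes the distortion, we measure distortion by an integral of Gaussian kernels over all bandwidths, in the manner of Schoenberg [Sch38]. Kernels of large bandwidth change little when a point moves within its cell. For kernels of small bandwidth we use regularity and Grothendieck's inequality. The second error is proportional to the radius of the cell, so we must cover the data by few balls whose radii are paid for by $\operatorname{cost}_H$, now with only a constant loss (Theorem 3.2).

**Lower bounds.** If the fragmentation is large, we hide many outliers in sets with small boundary and expose them one at a time. The map must then preserve many independent distances.

If the regularity number is large, we build a dataset whose cost changes when the points are shuffled within the cells of *any* small partition. But a dataset in $\mathbb R^d$ has a partition into $2^{O(d)}$ cells for which shuffling changes almost nothing.

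## 2 Preliminaries

The constants $c$ and $C$ may change from line to line, and logarithms are natural. Note that $\operatorname{cost}_H^{1/p}$ is a seminorm on datasets, and that it vanishes on constant datasets.

**Definition 2.1.** A random map $\pi$ is an *$(\varepsilon,\beta)$-reduction* if, for all $u,v\in\mathbb R^m$, the distances $s=\|u-v\|$ and $t=\|\pi(u)-\pi(v)\|$ satisfy
$$\Pr(|t-s|>\varepsilon s)\le\beta\qquad\text{and}\qquad \mathbb E\,t^{2p}\le4^ps^{2p}.$$

A Gaussian projection with $d\ge C\varepsilon^{-2}\log(2/\beta)$ is such a reduction. The first condition is the Johnson–Lindenstrauss bound [DG03]. The second holds because $\mathbb E(\chi_d^2/d)^p\le(1+2p/d)^p$.

**Lemma 2.2.** *Let $P$ be a $\theta$-regular partition of $U$, and let $u_a,v_b$ be vectors of norm at most $1$ in a Hilbert space. Then*
$$\Big|\sum_{a,b\in U}(w_{ab}-w^P_{ab})\langle u_a,v_b\rangle\Big|\le8\theta\operatorname{vol}U .$$

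*Proof.* For scalars $u_a,v_b=\pm1$ the sum is at most $4\theta\operatorname{vol}U$. By Grothendieck's inequality, passing to vectors loses a factor less than $2$ (see [AN06]). ∎

We will use that a Gaussian kernel $\exp(-\|z_a-z_b\|^2)$ is the Gram matrix of unit vectors.

We measure the distortion of a length $s$ into a length $t$ by
$$D(s,t)=\max(s,t)^{p-2}(s-t)^2,\qquad D(0,0)=0 .$$
We also need a smooth substitute for $D$. Let $q=\lceil p\rceil$ and $\varphi(u)=(1-e^{-u^2})^q$, and put
$$F(s,t)=\int_0^\infty\big(\varphi(s/\ell)-\varphi(t/\ell)\big)^2\,\ell^{p-1}\,d\ell .$$
Write $F=F^{<L}+F^{>L}$ for the parts of the integral over $\ell<L$ and $\ell>L$. The next lemma is proved in Appendix A.

**Lemma 2.3.** *For $s,t\ge0$ and $L>0$ we have $cD\le F\le CD$ and $\|\nabla F^{>L}(s,t)\|\le C\max(s,t)^p/L$.*

## 3 Dimension reduction preserves graphs of small complexity

In this section we prove Theorem 1.3. We use two deterministic statements, whose proofs are in Sections 4 and 5.

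### 3.1 Anchors and coverings

**Theorem 3.1.** *Let $\operatorname{frag}H\le k$. For every dataset $x$ there is a nonempty set $A\subseteq V$ with $|A|\le k$ and*
$$\sum_a\operatorname{dist}(x_a,x(A))^p\le Ck^{3p+1}\operatorname{cost}_H(x).$$

**Theorem 3.2.** *Let $\operatorname{reg}_\theta H\le k$, where $\theta\le6^{-p}/88$. Let $z$ be a dataset, let $A\subseteq V$ have between $1$ and $k$ elements, let $R_a\ge\operatorname{dist}(z_a,z(A))$, and let $T\ge1$ be an integer. Then each vertex $a$ with $R_a>0$ can be given a level $j(a)\in\mathbb Z$ such that, for $\rho_a=6^{j(a)}$:*

1. *$2^{-T}R_a\le\rho_a<6R_a$;*
2. *for every $j$, the points $z_a$ of level $j$ are covered by $21kT$ balls of radius $6^j$;*
3. *$\sum_a\deg a\cdot\rho_a^p\le C\operatorname{cost}_H(z)+C\,2^{-T}\sum_aR_a^p$.*

When $R_a=0$, we set $j(a)=-\infty$ and $\rho_a=0$.

### 3.2 Spread matrices have small distortion

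Fix $x$, $k$, and $\varepsilon\in(0,1/2)$. Choose a set $A$ of at most $k$ *anchors* that minimizes $\Phi=\sum_ar_a^p$, where $r_a=\operatorname{dist}(x_a,x(A))$. This set depends neither on $\pi$ nor on $H$. Let $\hat a$ be an anchor nearest to $a$, and let
$$W_i=\{a:2^{i-1}<r_a\le2^i\}.$$
Given $\pi$, put $y_a=\pi(x_a)$, $z_a=(x_a,y_a)$, and
$$s_{ab}=\|x_a-x_b\|,\qquad t_{ab}=\|y_a-y_b\|,\qquad R_a=\|z_a-z_{\hat a}\|.$$
We abbreviate $D(s_{ab},t_{ab})$ to $D_{ab}$, and likewise for $F$.

A pair $(a,b)$ is *distorted* if $|t_{ab}-s_{ab}|>\varepsilon s_{ab}$. A vertex is *good* if it forms no distorted pair with an anchor, and *bad* otherwise. Good vertices satisfy $r_a\le R_a\le2r_a$.

A nonnegative $V\times V$ matrix $Q$ is *$K$-spread* if its row and column sums are at most $2$ and, for every $i$,
$$\sum_{\text{good }a\in W_i}\ \sum_bQ_{ab}^2\le K .$$

**Lemma 3.3.** *Let $K\ge1$ and $\eta,\delta\in(0,1)$. Let $\pi$ be an $(\varepsilon,\beta)$-reduction with $\beta\le(c\,\delta\eta\varepsilon^p/(kK))^2$. With probability at least $1-\delta$, we have $\sum_aR_a^p\le C\Phi$, and every $K$-spread matrix $Q$ satisfies*
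$$\sum_{a,b}Q_{ab}D_{ab}\le C\varepsilon^2\sum_{a,b}Q_{ab}s_{ab}^p+\eta\,\Phi .$$

*Proof.* Let $N_{ij}$ be the number of distorted pairs in $W_i\times W_j$, and define
$$Z_1=\sum_{a\text{ bad}}R_a^p,\qquad Z_2=\sum_{i,j}2^{p\min(i,j)}\sqrt{N_{ij}} .$$
A vertex is bad with probability at most $k\beta$, and $\mathbb ER_a^{2p}\le Cr_a^{2p}$. So Cauchy–Schwarz gives $\mathbb EZ_1\le C\sqrt{k\beta}\,\Phi$. Next, put $m_i=2^{pi}|W_i|$. Then
$$\mathbb EZ_2\le\sqrt\beta\sum_{i,j}2^{-p|i-j|/2}\sqrt{m_im_j}\le C\sqrt\beta\sum_im_i\le C\sqrt\beta\,\Phi .$$
By Markov's inequality and a union bound, the following hold with probability at least $1-\delta$: no pair of anchors is distorted, $Z_1\le C\delta^{-1}\sqrt{k\beta}\,\Phi$, and $Z_2\le C\delta^{-1}\sqrt\beta\,\Phi$. Assume that they hold. Then $\sum_aR_a^p\le2^p\Phi+Z_1\le C\Phi$.

Suppose that $|t'-s'|\le\varepsilon s'$, $|s-s'|\le\rho$, and $|t-t'|\le\rho$. We claim that
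$$D(s,t)\le C\varepsilon^2s^p+C\varepsilon^{-p}\rho^p .$$
Indeed, if $\rho\le\varepsilon s$, then $|t-s|\le4\varepsilon s$. Otherwise $\max(s,t)\le4\rho/\varepsilon$.

We apply this by comparing $(a,b)$ with an undistorted pair, chosen as follows.

- If $(a,b)$ is not distorted, use $(a,b)$.
- If both vertices are bad, use $(\hat a,\hat b)$.
- If exactly one is bad, replace it by its anchor.
- If both are good, replace the one with the smaller value of $r$ by its anchor.

This gives
$$D_{ab}\le C\varepsilon^2s_{ab}^p+C\varepsilon^{-p}\Big(R_a^p\,\mathbf 1\{a\text{ bad}\}+R_b^p\,\mathbf 1\{b\text{ bad}\}+\min(r_a,r_b)^p\,\mathbf 1\{a\text{ good},\ (a,b)\text{ distorted}\}\Big).$$
Multiply by $Q_{ab}$ and sum. The first two terms in the parentheses contribute at most $4Z_1$. By Cauchy–Schwarz on each block $W_i\times W_j$, the third contributes at most $\sqrt K\,Z_2$. Our bound on $\beta$ makes $C\varepsilon^{-p}(4Z_1+\sqrt KZ_2)\le\eta\Phi$. ∎

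### 3.3 Replacing a graph by a spread matrix

The next lemma holds for every outcome of $\pi$.

**Lemma 3.4.** *Let $\operatorname{reg}_\theta H\le k$, where $\theta\le\min(\varepsilon^{2p+2},6^{-p}/88)$. Let $T\ge1$ be an integer, and put $E=\operatorname{cost}_H(z)+2^{-T}\sum_aR_a^p$. There is a $Ck^2T^2$-spread matrix $Q$ such that*
$$\sum_{a,b}Q_{ab}s_{ab}^p\le CE\qquad\text{and}\qquad\sum_{a,b}w_{ab}D_{ab}\le C\sum_{a,b}Q_{ab}D_{ab}+C\varepsilon^2E .$$

*Proof.* Take the levels given by Theorem 3.2, so that $\sum_a\deg a\cdot\rho_a^p\le CE$. For each $j\in\mathbb Z$, let $U_j=\{a:j(a)\ge j\}$, and let $P_j$ be a $\theta$-regular partition of $U_j$ with at most $k$ parts. Assign each vertex of level $j$ to one of the $21kT$ balls that covers it.

**Cells.** Call a vertex *ordinary* if it is good, $r_a>0$, and $\deg a>0$. Two ordinary vertices share a cell if they have the same class $W_i$, the same level $j$, the same ball, and the same part of $P_j$. Every other vertex forms a cell by itself.

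By item 1 of Theorem 3.2, the good vertices of $W_i$ have at most $T+3$ different levels. Hence the ordinary vertices of $W_i$ form at most $Ck^2T^2$ cells.

Let $\mu_a$ be the probability distribution on the cell of $a$ that is proportional to degree. For a one-point cell it is the point mass. If $a'$ is in the cell of $a$, then $\|z_a-z_{a'}\|\le2\rho_a$.

**The matrix.** Orient the edges from lower to higher level. That is, let $\vec w_{ab}$ equal $2w_{ab}$, $w_{ab}$, or $0$ according as $j(a)<j(b)$, $j(a)=j(b)$, or $j(a)>j(b)$. A symmetric function of $(a,b)$ has the same sum against $\vec w$ as against $w$. Define
$$Q_{a'b}=\sum_a\mu_a(a')\,\vec w_{ab}.$$
Its column sums are those of $\vec w$, so they are at most $2$. For $a'$ in a cell $I$ of positive volume, we have $Q_{a'b}=\vec w(I,b)\deg a'/\operatorname{vol}I$. So the row sums are also at most $2$, and
$$\sum_{a'\in I}\sum_bQ_{a'b}^2\le\frac1{\operatorname{vol}I}\sum_b\vec w(I,b)^2\le\frac{2\cdot2\operatorname{vol}I}{\operatorname{vol}I}=4 .$$
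Rows of vertices of degree zero vanish. Thus $Q$ is $Ck^2T^2$-spread. The first inequality of the lemma follows from $s_{a'b}\le s_{ab}+2\rho_a$.

**The error.** We have
$$\sum_{a,b}(w_{ab}-Q_{ab})F_{ab}=\sum_{j\in\mathbb Z}\ \sum_{a:\,j(a)=j}\ \sum_{b\in U_j}\vec w_{ab}\,\mathbb E_{a'\sim\mu_a}\big[F_{ab}-F_{a'b}\big].\tag{2}$$
In the $j$-th term, split $F$ at $L=6^j/\varepsilon^2$. By the gradient bound in Lemma 2.3,
$$|F^{>L}_{ab}-F^{>L}_{a'b}|\le\frac{C\rho_a}{L}\big(\|z_a-z_b\|+2\rho_a\big)^p\le C\varepsilon^2\big(\|z_a-z_b\|^p+\rho_a^p\big).$$
Over all $j$, these terms contribute at most $C\varepsilon^2E$ to (2).

Now consider $F^{<L}$. For each $\ell$, the integrand $(\varphi(s_{ab}/\ell)-\varphi(t_{ab}/\ell))^2$ is a linear combination of the kernels
$$\exp\!\big(-(i\,s_{ab}^2+i't_{ab}^2)/\ell^2\big),\qquad 0\le i,i'\le2q,$$
whose coefficients have absolute sum at most $4^{q+1}$. Each of these kernels equals $\langle u_a,u_b\rangle$ for some unit vectors $u_a$.

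Put $\tilde u_a=u_a-\mathbb E_{a'\sim\mu_a}u_{a'}$ if $j(a)=j$, and $\tilde u_a=0$ otherwise. Put $v_b=u_b$ if $j(b)=j$, and $v_b=2u_b$ if $j(b)>j$. The contribution of the kernel to the $j$-th term of (2) is
$$\sum_{a,b\in U_j}w_{ab}\langle\tilde u_a,v_b\rangle .$$
Every cell of level $j$ lies within one part of $P_j$. Hence $\sum_{a\in I}\deg a\cdot\tilde u_a=0$ for each $I\in P_j$, and the displayed sum becomes zero when $w$ is replaced by $w^{P_j}$. By Lemma 2.2, its absolute value is at most $32\theta\operatorname{vol}U_j$.

Integrating over $\ell<L$ and summing over $j$ gives at most
$$C\theta\varepsilon^{-2p}\sum_j6^{jp}\operatorname{vol}U_j\le C\varepsilon^2\sum_a\deg a\cdot\rho_a^p\le C\varepsilon^2E .$$
So (2) is at most $C\varepsilon^2E$. Since $cD\le F\le CD$, the lemma follows. ∎

### 3.4 Proof of Theorem 1.3

It is enough to prove (1) with $C\varepsilon$ in place of $\varepsilon$, for $\varepsilon$ below a constant depending on $p$. Let $M=Ck^{3p+1}\ge2$ be the factor in Theorem 3.1. Set
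$$T=\lceil\log_2M\rceil,\qquad \eta=\varepsilon^2/M,\qquad K=Ck^2T^2 .$$
Lemma 3.3 then applies to every $(\varepsilon,\beta)$-reduction with $\beta=(\varepsilon\delta/k)^C$, and in particular to the given Gaussian projection. Assume that its conclusion holds.

Let $H$ be any graph with $\kappa_\theta(H)\le k$. By Theorem 3.1 and the choice of the anchors, $\Phi\le M\operatorname{cost}_H(x)$. Therefore $\eta\Phi\le\varepsilon^2\operatorname{cost}_H(z)$, and the quantity $E$ of Lemma 3.4 is at most $C\operatorname{cost}_H(z)$. Lemmas 3.3 and 3.4 give
$$\Delta:=\sum_{a,b}w_{ab}D_{ab}\le C\varepsilon^2\operatorname{cost}_H(z).$$
Since $\max(s,t)^p\le2^ps^p+4D(s,t)$, we have
$$\operatorname{cost}_H(z)\le C\sum_{a,b}w_{ab}\max(s_{ab},t_{ab})^p\le C\big(\operatorname{cost}_H(x)+\Delta\big).$$
For small $\varepsilon$ it follows that $\Delta\le C\varepsilon^2\operatorname{cost}_H(x)$, and that the middle sum is at most $C\operatorname{cost}_H(x)$. Finally,
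$$|t^p-s^p|\le p\sqrt{\max(s,t)^p\,D(s,t)} ,$$
and Cauchy–Schwarz yields (1). ∎

## 4 Few anchors suffice

We prove Theorem 3.1, which is a higher-order Cheeger inequality [LOT14] for vector-valued functions. The proof combines the radii of Mettu and Plaxton [MP03], a projection onto a line (compare [CHH+23]), and the step-function argument of [KLL+13].

**Claim 4.1.** *Let $\operatorname{frag}H\le k$. Among any $k+1$ nonnegative functions on $V$ with disjoint supports, one satisfies $\|f\|_p^p\le(p(k+1))^p\operatorname{cost}_H(f)$.*

*Proof.* For one of the functions $f$, every nonempty subset $S$ of its support has $w(\partial S)>|S|/(k+1)$. Otherwise $\operatorname{frag}H\ge k+1$. Integrating over the level sets of $f^p$ gives
$$\frac{\|f\|_p^p}{k+1}\le\sum_{a,b}w_{ab}\,(f_a^p-f_b^p)_+\le p\sum_{a,b}w_{ab}\,|f_a-f_b|\,f_a^{p-1}\le p\operatorname{cost}_H(f)^{1/p}\,\|f\|_p^{p-1}.$$
The last step uses Hölder's inequality and $\deg a\le1$. ∎

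*Proof of Theorem 3.1.* Fix $\lambda>(p(k+1))^p\operatorname{cost}_H(x)$. Let $B(a,\rho)=\{b:\|x_a-x_b\|\le\rho\}$, and let $\rho_a$ be the least $\rho$ with $|B(a,\rho)|\,\rho^p\ge\lambda$.

Go through the vertices in order of nondecreasing $\rho_a$. Add $a$ to $A$ if $\|x_a-x_{a'}\|>2\rho_a+2\rho_{a'}$ for all $a'$ already in $A$. For $a\in A$, the functions $b\mapsto(2\rho_a-\|x_b-x_a\|)_+$ have disjoint supports. Each has cost at most $\operatorname{cost}_H(x)$, and the $p$-th power of its norm is at least $\lambda$. By Claim 4.1, $|A|\le k$.

Let $r_a=\operatorname{dist}(x_a,x(A))$ and $\Phi=\sum_ar_a^p$. By construction, $r_a\le4\rho_a$. Hence $|B(a,r_a/5)|\,(r_a/5)^p<\lambda$. All vertices $b$ in this ball have $r_b\le6r_a/5$, so
$$\sum_{b\in B(a,r_a/5)}r_b^p\le6^p\lambda .\tag{3}$$

Suppose that $\Phi>64\cdot6^pk^2\lambda$. Consider the probability measure $\nu(a)=r_a^p/\Phi$. By (3), the pairs with $\|x_a-x_b\|\le\max(r_a,r_b)/5$ have $\nu\otimes\nu$-measure at most $1/(32k^2)$.

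Let $g$ be a standard Gaussian vector, and put $\xi_a=\langle g,x_a\rangle$ and $\eta=1/(320k^2)$. Say that $a$ and $b$ *collide* if $|\xi_a-\xi_b|\le2\eta\max(r_a,r_b)$. Each of the remaining pairs collides with probability at most $10\eta=1/(32k^2)$. So the expected measure of colliding pairs is at most $1/(16k^2)$. By Markov's inequality, we can fix $g$ for which this measure is less than $1/(4k^2)$ and also $\operatorname{cost}_H(\xi)\le C\operatorname{cost}_H(x)$.

For any $\tau\in\mathbb R$, all pairs in the set $\{a:|\xi_a-\tau|\le\eta r_a\}$ collide. So this set has $\nu$-measure less than $1/(2k)$. Hence every nonempty set $Y$ of at most $k$ reals satisfies
$$\sum_a\operatorname{dist}(\xi_a,Y)^p\ge\eta^p\Phi/2=:(k+1)\,m .\tag{4}$$

Define the *mass* of an open interval $I$ to be $\sum_a\operatorname{dist}(\xi_a,\mathbb R\setminus I)^p$. Choose $\tau_1$ so that $(-\infty,\tau_1)$ has mass $m$. Suppose that $\tau_1<\dots<\tau_i$ have been chosen, with $i\le k$, and that the $i$ intervals to the left of $\tau_i$ each have mass $m$. By (4), $(\tau_i,\infty)$ has mass at least $m$. If $i<k$, we can therefore choose $\tau_{i+1}$ by continuity so that $(\tau_i,\tau_{i+1})$ has mass $m$.

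We obtain $k+1$ disjoint intervals $I$ of mass at least $m$. Apply Claim 4.1 to the functions $a\mapsto\operatorname{dist}(\xi_a,\mathbb R\setminus I)$. It gives $m\le Ck^p\operatorname{cost}_H(x)$, and so $\Phi\le Ck^{3p+1}\operatorname{cost}_H(x)$.

In either case, $\Phi\le\max\big(Ck^2\lambda,\ Ck^{3p+1}\operatorname{cost}_H(x)\big)$. There are finitely many sets $A$, so we may let $\lambda$ decrease to $(p(k+1))^p\operatorname{cost}_H(x)$. ∎

## 5 Covering the data by few balls

We prove Theorem 3.2. For $N\subseteq V$ and $\ell>0$, define
$$u(N,\ell)=\operatorname{vol}\{a:\operatorname{dist}(z_a,z(N))>\ell\},\qquad \operatorname{long}(\ell)=\sum_{a,b}w_{ab}\,\mathbf 1\{\|z_a-z_b\|>\ell\}.$$

**Lemma 5.1.** *For every nonempty $N$ and every $\ell>0$, there is $N'\supseteq N$ with $|N'|\le|N|+20k$ and*
$$u(N',6\ell)\le44\,\theta\,u(N,\ell)+2\operatorname{long}(\ell).$$

*Proof.* Let $U$ be the set of vertices at distance more than $\ell$ from $N$, where distances are measured in $z$. Let $P$ be a $\theta$-regular partition of $U$ with at most $k$ parts.

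A vertex is *heavy* for a part $I$ if the ball of radius $3\ell$ around it contains more than $1/20$ of the volume of $I$. For each part, take a maximal set of heavy vertices at mutual distances greater than $6\ell$. Their balls are disjoint, so there are fewer than $20$ of them. Add all these vertices to $N$ to obtain $N'$.

Let $U'\subseteq U$ be the set of vertices at distance more than $6\ell$ from $N'$. It contains no heavy vertex. Put $g_{ab}=\exp(-\|z_a-z_b\|^2/\ell^2)$. If $a\in U'$ and $\|z_a-z_b\|\le\ell$, then $b\in U$ and $g_{ab}\ge1/e$. By Lemma 2.2,
$$\operatorname{vol}U'\le\operatorname{long}(\ell)+e\sum_{a\in U',\,b\in U}w_{ab}g_{ab}\le\operatorname{long}(\ell)+e\sum_{a\in U',\,b\in U}w^P_{ab}g_{ab}+22\,\theta\operatorname{vol}U .$$
For $a\in U'$, the degree-weighted average of $g_{ab}$ over any part of positive volume is at most $1/20+e^{-9}$. Also, $\sum_bw^P_{ab}\le\deg a$. So the middle term on the right is at most $\frac12\operatorname{vol}U'$, and the lemma follows. ∎

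*Proof of Theorem 3.2.* Put $N_0(j)=A$ for all $j\in\mathbb Z$. Obtain $N_{i+1}(j+1)$ by applying Lemma 5.1 to $N_i(j)$ with $\ell=6^j$. Then $N_T(j)\supseteq A$ and $|N_T(j)|\le21kT$. Define
$$\Psi_i=\sum_j6^{jp}\,u(N_i(j),6^j).$$
Summing geometric series gives $\Psi_0\le2\sum_aR_a^p$ and $\sum_j6^{jp}\operatorname{long}(6^j)\le2\operatorname{cost}_H(z)$. Therefore
$$\Psi_{i+1}\le6^p\big(44\,\theta\,\Psi_i+4\operatorname{cost}_H(z)\big)\le\tfrac12\Psi_i+C\operatorname{cost}_H(z).$$
It follows that $\Psi_T\le2^{1-T}\sum_aR_a^p+C\operatorname{cost}_H(z)$.

Let $j(a)$ be the least integer $j$ such that $6^j\ge2^{-T}R_a$ and $\operatorname{dist}(z_a,z(N_T(j)))\le6^j$. Every $j$ with $6^j\ge R_a$ qualifies, so items 1 and 2 hold.

By minimality, either $\rho_a<6\cdot2^{-T}R_a$, or $a$ is counted in $u(N_T(j(a)-1),6^{j(a)-1})$. Hence
$$\sum_a\deg a\cdot\rho_a^p\le6^p\Big(2^{-T}\sum_aR_a^p+\Psi_T\Big),$$
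which gives item 3. ∎

## 6 Small complexity is necessary

Since a problem is closed under relabeling, preserving it means in particular preserving $\operatorname{cost}_H(x\circ\sigma)$ for each solution $H$ and all permutations $\sigma$ of $V$.

### 6.1 Fragmentation

**Lemma 6.1.** *If $H\in\mathcal H$ and $d\ge\dim_{1/10}\mathcal H$, then $\log\operatorname{frag}H\le Cd$.*

*Proof.* Let $h=\operatorname{frag}H$. Let $N$ be a positive integer with $h\ge32N/\gamma^2$, where $\gamma=(10N)^{-p}$. It suffices to show that $N\le28\cdot41^d$.

**Hiding and exposing sets.** We first find disjoint nonempty sets $S_1,\dots,S_N$, and sets $T_1,\dots,T_N$ that avoid $\bigcup_jS_j$, such that
$$|T_i|=|S_i|,\qquad w(\partial T_i)>0,\qquad w(\partial S_i)\le\gamma\,w(\partial T_i).$$

If at least $N$ vertices have degree at most $\gamma$, let the $S_i$ be $N$ such vertices. Let every $T_i$ be a vertex of degree $1$.

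Otherwise, let the $S_i$ be the $N$ smallest of the $h$ sets in the definition of fragmentation. They contain at most $n/32$ vertices in total, and $N\le n/32$. So at least $n/2$ vertices lie outside them and have degree above $\gamma$. A uniformly random set $T$ of $|S_i|$ such vertices has $\mathbb E\,w(\partial T)\ge\gamma|S_i|/2$. On the other hand, $w(\partial S_i)\le|S_i|/h\le\gamma^2|S_i|/32$. So a suitable $T_i$ exists.

**The map must preserve $N$ distances.** Put $\ell_i=(2w(\partial T_i))^{-1/p}$. Given points $\xi_0,\dots,\xi_N$, consider the dataset $x$ that equals $\xi_i$ on $S_i$ and $\xi_0$ elsewhere. Let $\lambda_i=\|\xi_i-\xi_0\|/\ell_i$, and let $\sigma_i$ exchange $S_i$ with $T_i$. Since $\operatorname{cost}_H^{1/p}$ is a seminorm,
$$\big|\operatorname{cost}_H(x\circ\sigma_i)^{1/p}-\lambda_i\big|\le\sum_{j\ne i}(2w(\partial S_j))^{1/p}\ell_j\lambda_j\le\tfrac1{10}\max_j\lambda_j .\tag{5}$$

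Suppose that all $\lambda_i$ equal $1$, and that a map $\pi$ preserves the costs of all the datasets $x\circ\sigma_i$ within $1\pm1/10$. By (5), the $p$-th roots of the projected costs lie in $[0.81,1.21]$. Now apply (5) to the image points. The ratios $\lambda_i'=\|\pi(\xi_i)-\pi(\xi_0)\|/\ell_i$ satisfy $\max_i\lambda_i'\le1.35$, and hence they all lie in $[1/2,2]$.

**A random instance.** Let $u$ and $u'$ be independent and uniform in $\{1,\dots,10N\}^N$. Take orthonormal vectors $e_{i,v}$, and put
$$\xi_0=\sum_i\ell_i\,e_{i,u_i}/\sqrt2 .$$
Obtain $\xi_i$ from $\xi_0$ by replacing $u_i$ with $u_i'$. With probability at least $9/10$, all $\lambda_i$ equal $1$. By averaging, there is a fixed map $\pi$ into $\mathbb R^d$ for which all $\lambda_i'$ lie in $[1/2,2]$ with probability at least $0.6$.

Let $\zeta=41^{-d}/20$. Call the index $i$ *safe* for $u$ if $\lambda_i'\in[1/2,2]$ for all but at most a $\zeta$ fraction of the values $u_i'$.

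Fix all coordinates of $u$ except $u_i$. Each value of $u_i$ gives an image point $\pi(\xi_0)$. The images of any two safe values are within $2\ell_i$ of a common image, so they are within $4\ell_i$ of each other. Hence the safe images are covered by $41^d$ balls of radius $\ell_i/5$. A ball of this radius that contains a safe image contains at most a $\zeta$ fraction of all the images. Thus $i$ is safe with probability at most $41^d\zeta=1/20$.

By Markov's inequality, with probability at least $9/10$, at least half of the indices are unsafe. Given $u$, the ratios $\lambda_i'$ are independent. Therefore $0.6\le0.1+(1-\zeta)^{N/2}$, which implies $N\le28\cdot41^d$. ∎

### 6.2 Regularity

**Lemma 6.2.** *Let $\theta\in(0,1/2)$ and $\varepsilon=c\,\theta^2$. Suppose that for every dataset $x$ there is $y:V\to\mathbb R^d$ such that $\operatorname{cost}_H(y\circ\sigma)$ is within $1\pm\varepsilon$ of $\operatorname{cost}_H(x\circ\sigma)$ for all permutations $\sigma$. Then*
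$$\log\operatorname{reg}_\theta H\le C\theta^{-2}\big(d\log(1/\theta)+\log\operatorname{frag}H\big).$$
*If all degrees of $H$ are equal, the term $\log\operatorname{frag}H$ can be dropped.*

*Proof.* Put $\eta=\sqrt\varepsilon$ and $h=\operatorname{frag}H$. Fix a set $U$ of positive volume, and suppose that it has no $\theta$-regular partition with at most $2^t$ parts, where $t\ge1$. We will bound $t$.

Let $\mu(a)=\deg a/\operatorname{vol}U$ on $U$. For a partition $P$ of $U$, let $E_P$ denote conditional expectation with respect to $\mu$, taken to be zero on parts of volume zero. For scalar or vector functions on $U$, put
$$\Lambda(f,g)=\frac1{\operatorname{vol}U}\sum_{a,b\in U}w_{ab}\langle f_a,g_b\rangle .$$
Then $w^P(S,S')=\Lambda(E_P\mathbf 1_S,E_P\mathbf 1_{S'})\operatorname{vol}U$.

**A witness that no small partition captures.** Start from $P_0=\{U\}$. For $i=1,\dots,t$, the partition $P=P_{i-1}$ has at most $2^{i-1}$ parts, so it is not $\theta$-regular. Hence there are sets $S,S'$ with
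$$\big|\Lambda(\mathbf 1_S-E_P\mathbf 1_S,\ \mathbf 1_{S'})+\Lambda(E_P\mathbf 1_S,\ \mathbf 1_{S'}-E_P\mathbf 1_{S'})\big|>\theta .$$
One of the two terms exceeds $\theta/2$ in absolute value. So there are a set $S^{(i)}$, a function $u^{(i)}=\mathbf 1_{S^{(i)}}-E_P\mathbf 1_{S^{(i)}}$, and a function $v^{(i)}:U\to[-1,1]$ such that $\Lambda(u^{(i)},v^{(i)})>\theta/2$. Let $P_i$ be the refinement of $P_{i-1}$ by $S^{(i)}$.

Define $u=(u^{(1)},\dots,u^{(t)})/\sqrt t$, and define $v$ likewise. Then
$$\|u_a\|\le1,\qquad\|v_a\|\le1,\qquad\Lambda(u,v)>\theta/2 .$$

The functions $u^{(i)}$ are martingale differences bounded by $1$. By the Azuma–Hoeffding bound, $\mathbb E_\mu\exp\langle\lambda,\sqrt t\,u\rangle\le\exp(\|\lambda\|^2/2)$ for all $\lambda\in\mathbb R^t$. Let $m_I$ be the mean of $\sqrt t\,u$ on a set $I$ of positive measure. Jensen's inequality with $\lambda=m_I$ gives $\|m_I\|^2\le2\log(1/\mu(I))$. Consequently, *every* partition $P$ of $U$ satisfies
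$$\mathbb E_\mu\|E_Pu\|^2\le\frac{2\log|P|}{t}.\tag{6}$$

**Two datasets.** Let $f^\pm=u\pm v$. Take orthonormal vectors $e_a$ that are orthogonal to $\mathbb R^t$. Put $x^\pm_a=0$ for $a\notin U$, and
$$x_a^\pm=\sqrt\eta\,f_a^\pm+\sqrt{1-\eta\|f_a^\pm\|^2}\;e_a\qquad\text{for }a\in U .$$
The points indexed by $U$ are unit vectors. For distinct $a,b\in U$, we have $\|x^\pm_a-x^\pm_b\|^2=2-2\eta\langle f^\pm_a,f^\pm_b\rangle$. By Taylor's formula, every permutation $\sigma$ that fixes $V\setminus U$ pointwise satisfies
$$\frac{\operatorname{cost}_H(x^\pm\circ\sigma)}{\operatorname{vol}U}=C_0-p\,2^{p/2-1}\,\eta\,\Lambda(f^\pm\circ\sigma,f^\pm\circ\sigma)+O(\eta^2).\tag{7}$$
Here $0\le C_0\le C$, and $C_0$ does not depend on $\sigma$. Let $y^\pm$ be the $d$-dimensional datasets that the hypothesis gives for $x^\pm$. Under all these permutations, their costs are at most $C\operatorname{vol}U$.

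**A small partition.** By the definition of $h$, at most $h$ vertices have degree at most $1/(h+1)$. Make each such vertex of $U$ a class by itself. Divide the rest of $U$ into classes within which degrees agree up to a factor of $1+\eta$. The number of classes is $J\le Ch/\eta$, and $J=1$ if all degrees are equal.

Let $y$ be either $y^+$ or $y^-$. For a class $I$, let $\omega_I$ be the minimum over $o\in\mathbb R^d$ of the average of $\|y_a-o\|^p$ over $a\in I$. Let $o_I$ be a minimizer.

Let $\sigma$ permute each class uniformly and independently. For $a\in I$ and $b\ne a$, conditioning on $\sigma b$ shows that $\mathbb E\|y_{\sigma a}-y_{\sigma b}\|^p\ge\omega_I$. Hence
$$\sum_I\omega_I\operatorname{vol}I\le\mathbb E\operatorname{cost}_H(y\circ\sigma)\le C\operatorname{vol}U .$$
Let $Z$ be the set of vertices that are farther than $1/\eta$ from the center $o_I$ of their class, in $y^+$ or in $y^-$. By Markov's inequality, $\mu(Z)\le C\eta$.

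Divide each set $I\setminus Z$ into at most $(C/\eta^3)^{2d}$ cells, on which both $y^+$ and $y^-$ have diameter at most $\eta^2$. Split each cell with fewer than $1/\eta$ vertices into single vertices. Let $P$ consist of the resulting cells and $Z$. Then
$$\log|P|\le Cd\log(1/\theta)+\log J .\tag{8}$$

**Shuffling.** Let $\tau$ permute each cell uniformly and independently, and fix $Z$ and $V\setminus U$ pointwise. It moves each point of $y^\pm$ by at most $\eta^2$. So it changes $\operatorname{cost}_H(y^\pm)^{1/p}$ by at most $C\eta^2(\operatorname{vol}U)^{1/p}$, and it changes $\operatorname{cost}_H(y^\pm)$ by at most $C\eta^2\operatorname{vol}U$.

Since $\varepsilon=\eta^2$, the same bound holds for the change in $\operatorname{cost}_H(x^\pm)$. By (7), $\tau$ changes $\Lambda(f^\pm,f^\pm)$ by at most $C\eta$. We have $4\Lambda(u,v)=\Lambda(f^+,f^+)-\Lambda(f^-,f^-)$, so every outcome of $\tau$ satisfies
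$$\Lambda(u\circ\tau,v\circ\tau)\ge\theta/2-C\eta .$$

On the other hand, let $a\in U\setminus Z$ have positive degree, and let $b\ne a$. Then
$$\big\|\mathbb E[u_{\tau a}\mid\tau b]-(E_Pu)_a\big\|\le C\eta .$$
This is clear if the cell of $a$ is a single vertex. Otherwise, given $\tau b$, the vertex $\tau a$ is uniform on the cell with at most one vertex removed. The cell has at least $1/\eta$ vertices, and their degrees agree up to $1+\eta$. Therefore, by (6),
$$\mathbb E\,\Lambda(u\circ\tau,v\circ\tau)\le\mathbb E_\mu\|E_Pu\|+C\eta+\mu(Z)\le\sqrt{2\log|P|/t}+C\eta .$$

For a small enough constant in $\varepsilon=c\,\theta^2$, the lower and upper bounds give $t\le32\,\theta^{-2}\log|P|$. Together with (8), this proves the lemma. ∎

### 6.3 Proofs of Theorems 1.4 and 1.6

*Proof of Theorem 1.4.* Let $d=\dim_\varepsilon\mathcal H$ and $H\in\mathcal H$. Lemma 6.1 bounds $\log\operatorname{frag}H$ by $Cd$. A map that succeeds with positive probability supplies the datasets $y$ required in Lemma 6.2, which then bounds $\log\operatorname{reg}_\theta H$. ∎

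For Theorem 1.6 and the examples we need one more fact.

**Observation 6.3.** *Suppose that $H$ has $N$ disjoint nonempty sets $S_i$, whose sizes agree within a factor of $2$, with $w(S_i,S_i)\ge\alpha|S_i|$ for all $i$. Then $\operatorname{reg}_{\alpha/10}H>\alpha N/4$.*

*Proof.* Let $U=\bigcup_iS_i$, and let $P$ be a partition of $U$ with $k\le\alpha N/4$ parts. Let $f$ equal an independent random sign on each $S_i$. Then $\mathbb E\sum_{a,b\in U}w_{ab}f_af_b\ge\alpha|U|$. On the other hand,
$$\mathbb E\sum_{a,b\in U}w^P_{ab}f_af_b\le\mathbb E\sum_{a\in U}\deg a\,(E_Pf)_a^2=\sum_{I\in P}\sum_i\frac{\operatorname{vol}(I\cap S_i)^2}{\operatorname{vol}I}\le k\max_i|S_i|\le\frac{\alpha|U|}2 .$$
If $P$ were $(\alpha/10)$-regular, the two sums would differ by at most $0.4\,\alpha|U|$ for every $f$. This is a contradiction. ∎

*Proof of Theorem 1.6.* Let $H\in\mathcal H$. Lemma 6.2 gives $\log\operatorname{reg}_\theta H\le C\theta^{-2}\log(1/\theta)\,d$.

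Suppose that $h=\operatorname{frag}H\ge2$. All degrees equal $1$, so each of the $h$ sets in the definition of fragmentation has $w(S,S)\ge|S|/2$. At least $h/(1+\log_2n)$ of these sets have sizes within a factor of $2$. Observation 6.3 gives $h\le8(1+\log_2n)\operatorname{reg}_\theta H$. ∎

## A Proof of Lemma 2.3

We have $\varphi(u)\le\min(1,u^{2q})$, $0\le\varphi'(u)\le C$, and $u\varphi'(u)\le C\min(1,u^{2q})$.

Both $D$ and $F$ are symmetric and homogeneous of degree $p$. So, to compare them, we may take $t=1$ and $s\in[0,1]$, where $D=(1-s)^2$. We have
$$0\le\varphi(1/\ell)-\varphi(s/\ell)\le C(1-s)\min(1,\ell^{-2q}).$$
For $s\le1/2$ this follows from the bound on $\varphi$, and for $s\ge1/2$ from the bound on $u\varphi'(u)$. Since $4q>p$, integration gives $F\le CD$.

Since $\varphi'\ge c$ on $[1/4,1]$, the same difference is at least $c(1-s)$ for $\ell\in[1,2]$. Hence $F\ge cD$.

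For the gradient, note that $|\varphi(s/\ell)-\varphi(t/\ell)|\le(\max(s,t)/\ell)^p$, because $2q\ge p$. Therefore
$$|\partial_sF^{>L}|\le C\int_L^\infty\Big(\frac{\max(s,t)}{\ell}\Big)^p\ell^{p-2}\,d\ell=\frac{C\max(s,t)^p}{L}.$$
The same bound holds for $\partial_t$. ∎

## B Examples

**$k$-means.** The partition into single points has cost zero on every dataset, so we ignore it. For any other partition, the scaled weights in a cluster $X$ are $s/|X|$, for a common $s\in[1,2]$.

A set $S$ that contains at most half of every cluster has $w(\partial S)\ge|S|/2$. Hence $\operatorname{frag}H\le\max(k,2)$.

Given $U$, use the parts $U\cap X$ for clusters with $|X|\ge4/\theta$, and single vertices for the other clusters. The only error comes from the zero diagonal inside a part $I=U\cap X$. It is at most $2|I|/|X|\le\theta\operatorname{vol}I$. So $\operatorname{reg}_\theta H\le4k/\theta$.

For $n\ge2k$, Observation 6.3 applied to $k$ balanced clusters gives $\operatorname{reg}_{1/20}H>k/8$.

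**Few large eigenvalues.** Let all degrees equal $1$, and let $w$ have at most $r$ eigenvalues of modulus above $\theta/4$.

Take $h=\operatorname{frag}H$ sets as in the definition of fragmentation. On the span of their indicators, $\langle f,wf\rangle\ge(1-2/h)\|f\|^2$. Hence $h\le\max(r,3)$.

By interlacing, the submatrix of $w$ on any set $U$ also has at most $r$ such eigenvalues. Let $f_i$ be the corresponding eigenvectors, normalized in $L_2(\mu)$ for the uniform measure $\mu$ on $U$. Put $\alpha=\theta/(16r)$. Round each $f_i$ to a multiple of $\alpha$, and replace it by $0$ where $|f_i|>1/\alpha$. This changes $f_i$ by at most $2\alpha$ in $L_1(\mu)$.

The rounded values define a partition $P$ with at most $(Cr/\theta)^{2r}$ parts, and $\|f_i-E_Pf_i\|_{L_1(\mu)}\le4\alpha$. The large eigenvalues contribute at most $8r\alpha|U|=\theta|U|/2$ to the error of $P$. The others contribute at most $2(\theta/4)|U|$. So $P$ is $\theta$-regular. A related regularity lemma appears in [OT15].

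**Bounded degree.** An unweighted graph of maximum degree $\Delta$ with no isolated vertex has a matching with at least $n/(4\Delta)$ edges. Observation 6.3 with $\alpha=1/\Delta$ gives $\operatorname{reg}_{1/(10\Delta)}H\ge n/(16\Delta^2)$.

**Neither parameter can be dropped.** In a star, the $n-1$ leaves have degree $1/(n-1)$, so $\operatorname{frag}H\ge n-1$. Separating the center from the leaves shows that $\operatorname{reg}_\theta H\le2$.

In the other direction, average a perfect matching and the complete graph, each scaled to degree $1$. Every set with $|S|\le n/4$ has $w(\partial S)\ge3|S|/8$, so $\operatorname{frag}H\le3$. Observation 6.3 gives $\operatorname{reg}_{1/20}H>n/16$.
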